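# The Cost of Geometric Constraints in Bin Packing with Randomly Located Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bin packing with geometric constraints, the items are weighted points in the plane, and the contents of each bin must fit in a copy of a fixed convex figure with nonempty interior. We ask how many bins this constraint costs when $n$ points are placed independently and uniformly in an $L\times L$ square, $L\ge1$, with density $\lambda=n/L^2$. For every list of scalar weights chosen independently of the locations, the expected cost is $O(L^2+L\log(2+\lambda))$. The bound is best possible for large $L$ and $\lambda\ge2$. Thus in a large region the constraint costs a bounded number of bins per unit area, however dense the points are. In contrast, every method that assigns points to figures without looking at their weights loses order $\sqrt\lambda$ per unit area on some inputs. We then let the weights be independent samples from a finite set, with some two points able to share a bin. For large $\lambda$ and $L\to\infty$, the cost per unit area is $\exp(-\Theta(\lambda))$ or $\exp(-\Theta(\lambda^{2/3}))$, according as the dual of the packing linear program has one optimal solution or several. We also treat uniformly distributed weight vectors.

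---

The bin-packing problem asks for a partition of $n$ weights in $(0,1]$ into as few bins of capacity 1 as possible. Chandra, Hirschberg and Wong [2] added a geometric constraint, motivated by the allocation of processors to terminal stations. Each weight sits at a point of the plane, and the points in a bin must lie in a *$G$-figure*, a translate of a given bounded convex figure $G$. Their heuristic first divides the points among figures and then packs each figure separately. For unit squares it uses at most 3.8 times the minimum number of bins.

Later work has also concerned worst-case ratios. For example, Berman, Karpinski and Lingas [1] turn an $r$-approximation for covering into an $(r+1.357)$-approximation for covering with capacities. Such results compare a heuristic with the constrained optimum. We compare the constrained optimum with the unconstrained one: *how many processors does geography cost?*

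If an adversary places the stations, the cost can be proportional to $n$, since he can keep complementary weights far apart. We therefore let the adversary choose only the weights. The $n$ locations are independent and uniform in $[0,L]^2$, where $L\ge1$, and are independent of the weights. Let $M$ and $M_0$ be the minimum numbers of bins with and without the geometric constraint. Define

$$\lambda=n/L^2,\qquad \Pi=E(M-M_0).$$

A figure holds about $\lambda$ points, and its supply of each kind of weight fluctuates by about $\sqrt\lambda$. One might therefore expect a loss of $\sqrt\lambda$ bins per figure. We shall show that this loss is real for methods that choose the figures first, but that the true cost is much smaller. Our main result is

$$\Pi=O\bigl(L^2+L\log(2+\lambda)\bigr)$$

for all weights, with a matching lower bound. Sections 1 and 2 prove these statements. Section 3 treats distributions on finitely many weights, and Section 4 treats uniform weight vectors.

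We know of no earlier probabilistic analysis of this problem. Without geometry, Lueker [9] showed that $EM_0=n/2+\Theta(\sqrt n)$ for uniform weights. Courcoubetis and Weber [3] classified discrete distributions by whether their expected waste is bounded, of order $\sqrt n$, or linear. The connection between packing and random matching was developed in [7, 8, 10], and Section 3 relies on two theorems from that work.

We borrow two further ideas. Grouping small items into containers is a device of Hoberg and Rothvoss [6]. Their additive error is logarithmic, however, so we cannot afford to incur it in every figure. The multiscale counting in Lemma 1 follows the coarse-graining method of Fisher, Fröhlich and Spencer [5].

Throughout, $G$ contains a closed disk of radius $\rho$, $0<\rho\le1$, and has diameter at most $D$. Nothing else about $G$ is used. The letters $c,C,L_0,\lambda_0$ denote positive constants, and $c,C$ may change from line to line. In Sections 1 and 2 they depend only on $G$; afterwards they may also depend on the weight distribution. We always take $L_0^2\ge\max(1,2\pi D^2)$.

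## 1. THE HEURISTIC

Our heuristic packs first and attends to the locations afterwards.

(i) Pack the weights into $B$ bins by any method that does not look at the locations.

(ii) Make each bin the root, at depth 0, of a tree of *groups*. A group of one point is a leaf. Given a larger group of weight $w$, list its points in a fixed order and find the first point at which the running sum exceeds $w/2$. The children of the group, in positions 1, 2 and 3, are the points before this point, the point itself, and the points after it. Empty children are omitted.

(iii) A leaf has the location of its point. Give every other group an independent uniform location in the square.

(iv) For each depth $t\ge1$ and position $r$, list the groups $g_1,\dots,g_m$ of that depth and position in order of nonincreasing weight, breaking ties by a fixed rule. Remove each $g_j$ from its parent. This leaves a *slot* $j$ at the parent's location. Find a maximum matching of groups to slots, where $g_i$ may occupy slot $j$ if $j\le i$ and their distance is at most
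$$h_t=\rho\,2^{-t/4}/12 .$$
Attach each matched group to the owner of its new slot. Call the other groups *loose*.

(v) The points now below each root form a bin. For the remaining points, divide the square into $\lceil 2L/\rho\rceil^2$ equal square cells. Regard each loose group, with the points now below it, as one item having the group's original weight. In each cell, pack the loose groups located there by Next Fit.

The resulting packing is feasible. A slot receives at most one group, which is no heavier than the one removed. By induction from the leaves, the points below any group weigh at most its original weight. They also lie within distance $\sum_t h_t<\rho/2$ of its location. Hence the points of each bin lie within distance $\rho$ of a root or of the center of a cell.

The purpose of step (ii) is that a group of depth $t$ with two or more points weighs at most $2^{-t}$. Consequently,

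$$\text{every group of depth } t\ge1 \text{ weighs at most } 2^{1-t}. \tag{1}$$

Each weight scale thus requires only three matchings, however many points a bin contains.

## 2. ANALYSIS OF THE HEURISTIC

We begin with a discrepancy estimate. Consider a $2^q\times2^q$ array of $N=4^q$ cells. Two cells are *adjacent* if they share a side. For an integer $T\ge1$, throw tokens $1,\dots,NT$ independently and uniformly into the cells. A *height function* $\psi$ assigns to each cell $x$ an integer $\psi_x\in[0,T]$. Put

$$Z(\psi)=\sum_x\Bigl(\#\{i\le N\psi_x:\ \text{token } i \text{ is in } x\}-\psi_x\Bigr),\qquad V(\psi)=\sum_{\{x,y\}\text{ adjacent}}|\psi_x-\psi_y| .$$

Note that $Z(\psi)=0$ when $\psi$ is constant.

**LEMMA 1.** $\displaystyle E\max_\psi\bigl(|Z(\psi)|-V(\psi)/12\bigr)\le C\bigl(N+\sqrt N\log(T+1)\bigr).$

*Proof.* Write $V=V(\psi)$. On each dyadic block of side $2^k$, let $\psi^k$ equal the lower median of $\psi$ on that block. Then $\psi^0=\psi$ and $Z(\psi^q)=0$.

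In a block of side $a$, join each ordered pair of cells by a path along a row and then a column. Each adjacency is used at most $a^3/2$ times. The sum of $|\psi_x-\psi_y|$ over these pairs is therefore at most $a^3/2$ times the variation of $\psi$ inside the block. Since a median minimizes the sum of absolute deviations, averaging over $y$ gives $\|\psi-\psi^k\|_1\le2^{k-1}V$. Hence

$$\|\psi^k-\psi^{k+1}\|_1\le2^{k+1}V. \tag{2}$$

For an integer $v\ge1$, let $A_k(v)$ be the set of pairs $(\psi^k,\psi^{k+1})$ arising from functions with $V\le vN$. Such a pair is determined by the constant $\psi^q$ and the differences $\psi^j-\psi^{j+1}$, $k\le j<q$. The $j$th difference is specified by $N4^{-j}$ integers, whose mean absolute value is at most $2^{j+1}v$ by (2). There are at most $(2e(a+1))^m$ vectors in $\mathbb Z^m$ with mean absolute value at most $a$. It follows that

$$\log\bigl(4v^2|A_k(v)|\bigr)\le\log(T+1)+CN4^{-k}(k+1+\log v). \tag{3}$$

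For fixed height functions $\phi,\phi'$ we have $Z(\phi)-Z(\phi')=\sum_i(\xi_i-E\xi_i)$. Here the $\xi_i\in\{-1,0,1\}$ are independent, one for each token, and $\sum_iE\xi_i^2=\|\phi-\phi'\|_1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$E\exp\bigl(\beta(Z(\phi)-Z(\phi'))-\beta^2\|\phi-\phi'\|_1\bigr)\le1\qquad(|\beta|\le1).$$

For $0\le k<q$ set

$$\beta_k=\tfrac1{288}\,2^{-k}\bigl(2^{-k/2}+2^{-(q-k)/2}\bigr),$$

$$S_k=\sum_{v\ge1}\frac1{4v^2|A_k(v)|}\sum_{(\phi,\phi')\in A_k(v)}\ \sum_{\beta=\pm\beta_k}\exp\bigl(\beta(Z(\phi)-Z(\phi'))-\beta^2\|\phi-\phi'\|_1\bigr).$$

Then $ES_k\le\pi^2/12<1$, so $E\log(1+S_k)\le1$. Each term of $S_k$ is at most $S_k$. Thus for every $\psi$, with $v=1+\lfloor V/N\rfloor$,

$$|Z(\psi^k)-Z(\psi^{k+1})|\le\beta_k\|\psi^k-\psi^{k+1}\|_1+\beta_k^{-1}\Bigl(\log\bigl(4v^2|A_k(v)|\bigr)+\log(1+S_k)\Bigr).$$

Sum over $k$. By (2), the first terms total at most $V/24$. Since $\beta_k^{-1}\le288\cdot2^{3k/2}$, the last term of (3) contributes at most $CN(1+\log v)\le V/24+C'N$. Since also $\beta_k^{-1}\le288\cdot2^{(q+k)/2}$, we have $\sum_k\beta_k^{-1}\le C\sqrt N$. Therefore, simultaneously for all $\psi$,

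$$|Z(\psi)|-V/12\le CN+C\sqrt N\log(T+1)+\sum_k\beta_k^{-1}\log(1+S_k).$$

The last sum has expectation at most $C\sqrt N$. ∎

**LEMMA 2.** *Let red points $1,\dots,m$ be independent and uniform in $[0,L]^2$, and let the same hold for blue points $1,\dots,m$. Let $0<h\le1$. Allow red $i$ to be matched to blue $j$ if $j\le i$ and their distance is at most $h$. The expected number of red points missed by a maximum matching is at most*

$$C\bigl((L/h)^2+(L/h)\log(2+m/L^2)\bigr).$$

*Proof.* Divide the square into $N=4^q$ cells with side in $(h/6,h/3]$, so that $L^2\le N\le36(L/h)^2$. Points in the same or adjacent cells are within distance $h$. Put $T=\lceil m/N\rceil$ and extend both sequences to length $NT$. The added blue points are unavailable to the original red ones, so it suffices to treat the extended sequences.

By Hall's theorem, the number of missed red points is the maximum of $|S|-|\Gamma(S)|$. Here $S$ is a set of red points and $\Gamma(S)$ is the set of their possible partners.

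Given $S$, let $\psi_x\ge0$ be the least integer such that every member of $S$ in cell $x$ has number at most $N\psi_x$. Let $\psi_x^+$ be the maximum of $\psi$ over $x$ and the cells adjacent to it. Put

$$\phi_x=\max(\psi^+_x-1,0),\qquad U=\sum_x(\psi_x^+-\psi_x).$$

Every blue point in $x$ with number at most $N\phi_x$ belongs to $\Gamma(S)$. Hence

$$|S|-|\Gamma(S)|\le Z_{\rm red}(\psi)-Z_{\rm blue}(\phi)+N-U .$$

Charging each adjacency to its cell of smaller height gives $V(\psi)\le4U$. Also $V(\phi)\le V(\psi^+)\le V(\psi)+4U\le8U$. Thus $U\ge(V(\psi)+V(\phi))/12$, and we apply Lemma 1 to each color. ∎

**THEOREM 1.** *For every list of weights in $(0,1]$ and every $L\ge1$, the expected number of bins used by the heuristic is at most $B+C(L^2+L\log(2+\lambda))$. In particular,*

$$\Pi\le C\bigl(L^2+L\log(2+\lambda)\bigr).$$

*Proof.* Fix $t$ and $r$. The groups $g_1,\dots,g_m$ have independent uniform locations. Their parents are distinct, so the same is true of the slots. Also $m\le n$. By (1) and Lemma 2, the expected total weight of the loose groups is at most

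$$\sum_{t\ge1}3\cdot2^{1-t}\,C\bigl(2^{t/2}L^2+2^{t/4}L\log(2+\lambda)\bigr)\le C\bigl(L^2+L\log(2+\lambda)\bigr).$$

Next Fit packs total weight $W$ into at most $2W+1$ bins, and step (v) has $O(L^2)$ cells. This proves the first assertion. For the second, use an optimal packing in step (i). ∎

The randomized algorithm of [6] finds a packing with $M_0+O(\log(1+M_0))$ bins. If we use it in step (i), the heuristic runs in expected polynomial time and uses $M_0+O(L^2+L\log(2+\lambda))$ bins on average.

Both terms in Theorem 1 are needed.

**THEOREM 2.** *If $L\ge L_0$ and $\lambda\ge2$, there is a list of $n$ weights for which $\Pi\ge c(L^2+L\log\lambda)$.*

*Proof.* Let $m=\lfloor n/2\rfloor$. For $1\le i\le m$, take a small point $i$ of weight $\frac12-\frac i{8m}$ and a large point $i$ of weight $\frac12+\frac i{8m}$. If $n$ is odd, add a point of weight 1. Then $M_0=\lceil n/2\rceil$.

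No bin holds three points, and small $i$ fits with large $j$ only if $j\le i$. Let $Y$ be the number of small points that share no bin with a large point in an optimal constrained packing. Then $M-M_0\ge Y/2$.

For $i\le L^2$, small point $i$ has no large point $j\le i$ within distance $D$ with probability at least $(1-\pi D^2/L^2)^{L^2}\ge e^{-2\pi D^2}$. Thus $EY\ge cL^2$.

It remains to prove $EY\ge cL\log\lambda$ when $\log\lambda\ge L$. Put $H=\lceil\kappa L^2\log\lambda\rceil$, where $\kappa$ is a small constant chosen below. If $L_0$ is large enough, then $L^2\le H\le2\kappa L^2\log\lambda$, and the indices contain at least $\sqrt\lambda$ disjoint runs of $H$ consecutive integers.

For one run, let $X$ count its small points with abscissa at most $L/2$, and let $X'$ count its large points with abscissa at most $L/2+D$. Consider these $X$ small points together with all small points preceding the run. Their possible large partners are among the $X'$ points and the large points preceding the run. Hence $Y\ge X-X'$.

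With probability at least $1/2$ we have $X'\le H/2+DH/L+1$. We also use the standard binomial estimate

$$P(X\ge H/2+x)\ge c\,e^{-Cx^2/H}\qquad(0\le x\le H/8).$$

Take $x=(D+2)H/L$, and choose $\kappa$ so small that the right side is at least $c\lambda^{-1/2}$. Since $X$ and $X'$ are independent, $X-X'\ge H/L$ with probability at least $c\lambda^{-1/2}$. The runs are independent too, so with probability at least $c$ some run gives $Y\ge H/L\ge\kappa L\log\lambda$. ∎

**DEFINITION.** *A method is "location-first" if it uses only the locations to partition the points into clusters, each contained in a $G$-figure, and then packs each cluster separately.*

The heuristic of [2] is location-first, whatever packing rule it uses within a figure.

**THEOREM 3.** *Let the weights be independent, and either uniform on $(0,1)$ or equal to $\frac13$ and $\frac23$ with probability $\frac12$ each. If $L\ge L_0$ and $\lambda\ge1$, every location-first method uses at least $EM_0+cL^2\sqrt\lambda$ bins on average.*

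*Proof.* Among $m$ such weights, let $X$ be the number exceeding $\frac12$ and let $W$ be the sum of all $m$. Both have mean $m/2$. The difference $X-W$ is a sum of $m$ independent copies of a bounded, nonconstant variable of mean zero. Comparing its second and fourth moments gives $E|X-W|\ge c\sqrt m$. The expected number of bins needed is therefore at least

$$E\max(X,W)\ge m/2+c\sqrt m. \tag{4}$$

Let the clusters have sizes $m_1,m_2,\dots$. Let $\nu_j$ count the points within distance $D$ of point $j$, including itself. The cluster containing $j$ has at most $\nu_j$ points, so $\sum_i\sqrt{m_i}\ge\sum_j\nu_j^{-1/2}$. By Jensen's inequality, the right side has expectation at least $n(1+\pi D^2\lambda)^{-1/2}\ge cL^2\sqrt\lambda$.

On the other hand, $EM_0\le n/2+CL\sqrt\lambda$. For uniform weights this is the result of [9]. For the other distribution it follows by pairing $\frac13$ with $\frac23$. Taking $L_0$ large completes the proof. ∎

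## 3. DISTRIBUTIONS WITH FINITELY MANY WEIGHTS

In this section the weights are independent and take $k$ values, with positive probabilities $\mu=(\mu_1,\dots,\mu_k)$. The values may be numbers or vectors with components in $(0,1]$. For vectors, the capacity constraint applies to each component.

A *pattern* is a nonzero vector $a$ of nonnegative integers such that $a_i$ points of type $i$, $1\le i\le k$, together respect the capacity. We assume that some pattern contains two points, since otherwise $\Pi=0$. By linear programming duality, we may define

$$b=\min\Bigl\{\sum_az_a:\ \sum_az_aa=\mu,\ z\ge0\Bigr\}=\max\{y\cdot\mu:\ y\cdot a\le1\text{ for all patterns }a\}.$$

**DEFINITION.** *The distribution is "regular" if the maximum is attained at a single $y$, and "critical" otherwise.*

For example, the weights $\frac13,\frac23$ with probabilities $\frac23,\frac13$ are regular. With equal probabilities they are critical, since $y=(\frac13,\frac23)$ and $y=(0,1)$ are both optimal. The distinction corresponds to that between bounded and $\sqrt n$ waste in [3].

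**THEOREM 4.** *Let $L\ge L_0$ and $\lambda\ge\lambda_0$.*

(i) *For a regular distribution,*
$$L^2e^{-C\lambda}-C\le\Pi\le L^2e^{-c\lambda}+C.$$

(ii) *For a critical distribution,*
$$L^2e^{-C\lambda^{2/3}}-C\sqrt n\le\Pi\le L^2e^{-c\lambda^{2/3}}+C\sqrt n.$$

When $L\to\infty$ with $\lambda$ fixed, the terms $C$ and $C\sqrt n$ are $o(L^2)$. This gives the rates stated in the abstract. In particular, for equally likely weights $\frac13$ and $\frac23$, the true cost per unit area is $\exp(-\Theta(\lambda^{2/3}))$, while location-first methods pay at least order $\sqrt\lambda$.

The exponent $2/3$ comes from the two published results below. The same mechanism governs the correlation length of the planar random-field Ising model, as shown by Ding and Wirth [4]. An *upper set* of a square is a subset closed under moving up or right within the square.

**FACT A** (Shor [10]). *Give $m$ independent uniform points in a square independent fair signs $\pm1$. For large $m$, the maximum over upper sets of the sum of the signs has expectation at least $c\sqrt m(\log m)^{3/4}$.*

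Shor states this for the number of points missed by a maximum up-right matching. By Hall's theorem, that number has twice the expectation above.

**FACT B** (Leighton and Shor [8]; in this form, [11, Theorem 1.1]). *With probability at least $1-C/m$, the empirical distribution of $m\ge2$ independent uniform points in the unit square can be transported to the uniform distribution with no mass moving farther than $C(\log m)^{3/4}/\sqrt m$.*

*Proof of Theorem 4.* For an optimal $y$ and any packing rule,

$$E(\text{number of bins})-bn=E\sum_{\rm bins}(1-y\cdot a), \tag{5}$$

where $a$ is the pattern of the bin. Every summand is nonnegative. Hence $EM_0\ge bn$.

Put $\Delta=EM-bn$. It suffices to prove the stated bounds with $\Delta$ in place of $\Pi$. Indeed, $\Pi\le\Delta$. Moreover, $EM_0$ does not depend on $L$, so the upper bounds applied with $L=L_0$ give $EM_0-bn\le C$ in case (i) and $EM_0-bn\le C\sqrt n$ in case (ii). We prove the lower bound in (ii) here and the other three bounds in the appendix.

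Let $y+u$ and $y-u$ be distinct optimal solutions. Then $y$ is optimal, $u\cdot\mu=0$, and $1-y\cdot a\ge|u\cdot a|$ for every pattern. Give each point of type $i$ the *charge* $u_i$. By (5), applied to an optimal packing,

$$\Delta\ge E\sum_{\rm bins}|\text{charge of the bin}|. \tag{6}$$

We may assume $u_1>0>u_2$. For $i=1,2$, mark each point of type $i$ independently with probability $\min(\mu_1,\mu_2)/\mu_i$. Give marked points of type 1 the sign $+1$ and those of type 2 the sign $-1$. Given the locations, the marks and the unmarked types, these signs are independent and fair.

Let $J=\lceil\exp(C_1\lambda^{2/3})\rceil$. Consider a square block within $[0,L]^2$ made of $J\times J$ cells of side $D$. Choose by a fixed rule an upper set $S^+$ of the block that maximizes the sum of the signs. Let $S^-$ be the set chosen by the same rule after all signs are reversed. Write $u(S)$ for the total charge of the points in $S$.

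A marked point of sign $\sigma$ has charge $(u_1+u_2)/2+\sigma(u_1-u_2)/2$. The sets $S^+$ and $S^-$ have the same conditional distribution. Thus everything except the terms in $\sigma$ cancels in $E(u(S^+)-u(S^-))$. With probability at least $1/2$, the block has at least $c\lambda J^2$ marked points. Fact A now gives

$$E\bigl(u(S^+)-u(S^-)\bigr)\ge cJ\sqrt\lambda\,(\log J)^{3/4}. \tag{7}$$

Next let $S$ be any upper set of the block. Suppose $p\in S$ shares a bin with a point outside $S$. Either $p$ lies in a border cell of the block, or $p-(D,D)\notin S$. Points of the second kind occupy at most two cells on each diagonal in direction $(1,1)$. For if $p\in S$ and $p'$ lies two or more cells farther along the diagonal, then $p'-(D,D)\ge p$ in both coordinates. All the points in question therefore lie in at most $8J$ cells.

Let $K$ be the largest number of points in a cell of the block. It follows that

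$$|u(S)|\le\sum_{\text{bins inside the block}}|\text{charge}|+CJK.$$

Exponential moments give $EK\le\log Ee^K\le2\log J+2D^2\lambda$. Applying the last display to $S^+$ and $S^-$ and using (7), we obtain

$$2E\sum_{\text{bins inside the block}}|\text{charge}|\ge cJ\sqrt\lambda\,(\log J)^{3/4}-CJ(\lambda+\log J).$$

Choose $C_1$ large, and then $\lambda_0$ so large that $\log J\le\lambda$. The right side is then at least 2.

If $L\ge JD$, the square contains at least $L^2/(2JD)^2$ disjoint blocks. By (6), $\Delta\ge L^2e^{-C\lambda^{2/3}}$. If $L<JD$, the claimed lower bound is negative for a suitable $C$, and there is nothing to prove. ∎

## 4. THE MULTI-DIMENSIONAL CASE

Theorem 4 already covers weight vectors with finitely many values. Theorem 1, on the other hand, does not extend to vectors. The next result is proved in the appendix.

**THEOREM 5.** *Let the weights be independent and uniform in $(0,1)^s$, $s\ge1$. For $\lambda\ge1$ and $L\ge L_0$,*

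$$EM\ge n/2+cL^2\lambda^{1-1/s}.$$

*If also $L^2\ge\lambda^{1/s}$, then*

$$EM\le n/2+CL^2\lambda^{1-1/s}.$$

Taking $L^2=n^{1/(s+1)}$ in the upper bound shows that $EM_0\le n/2+o(n)$. Also $EM_0\ge n/2$, by summing the first components. Hence, as $L\to\infty$ with $\lambda\ge1$ fixed, the cost per unit area is $\Theta(\lambda^{1-1/s})$.

For $s=1$ we can combine the lower bound with (4), Theorem 1 and [9]. Since $L\log(2+\lambda)\le C\sqrt n$, we obtain

$$EM=n/2+\Theta(\sqrt n+L^2)\qquad(\lambda\ge1,\ L\ge L_0).$$

## 5. CONCLUDING REMARKS

Chandra, Hirschberg and Wong suggested that progress would come from a better allocation of points to figures, rather than from better packing within them. For random locations, Theorems 1 and 3 make this suggestion more precise. An allocation that ignores the weights can lose order $\sqrt\lambda$ bins per unit area. One that uses them need lose only a constant in a large region.

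We have not determined the leading constants. In particular, we do not know whether, for uniform scalar weights, the cost per unit area tends to a limit as $\lambda\to\infty$. It would also be of interest to treat stations that arrive one at a time, since our heuristic uses the whole list of weights in advance.

## APPENDIX

**THEOREM 4(i).**

*Lower bound.* Some pattern has two points, so $y_i\le\frac12$ for some type $i$. A point of that type with no other point within distance $D$ is alone in its bin and contributes at least $\frac12$ to (5). The expected number of such points is at least $n\mu_i(1-\pi D^2/L^2)^n\ge n\mu_ie^{-2\pi D^2\lambda}$.

*Upper bound.* Call a pattern *tight* if $y\cdot a=1$. The vector $\mu$ lies in the interior of the cone generated by the tight patterns. Otherwise there would be $u\ne0$ with $u\cdot\mu\ge0$ and $u\cdot a\le0$ for all tight $a$. Then $y+\epsilon u$ would be a second optimal solution for small $\epsilon>0$.

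Let $R$ be $k$ times the largest number of points in a pattern. Divide the square into equal cells with side between $\rho/4$ and $\rho/2$, and order them so that consecutive cells are adjacent. Any two consecutive cells fit in one $G$-figure.

Let $X$ be the vector of type counts in a cell. Call the cell *good* if every $X_i\ge R$ and if $X+r$ lies in the cone for every $r\in\{0,\dots,R\}^k$. Since $\mu$ is interior, Chernoff's bound shows that a cell is bad with probability at most $e^{-c\lambda}$ when $\lambda\ge\lambda_0$.

Process the cells in order, carrying at most $R$ unpacked points from each cell to the next. Suppose a good cell receives points with count vector $r$. By Carathéodory's theorem, $X+r=\sum z_aa$ with $z_a\ge0$ and at most $k$ tight patterns. Form $\lfloor z_a\rfloor$ bins of each pattern. At most $R$ points remain. Since $X_i\ge R$, we can arrange that they all belong to the current cell.

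At a bad cell, put every point, including those received, into a bin of its own. Do the same with the points remaining at the end. Only these single-point bins contribute to (5), and each contributes at most $C$. By the Cauchy–Schwarz inequality, their expected number is at most $R+CL^2\lambda e^{-c\lambda/2}$. This gives the bound. ∎

**THEOREM 4(ii).**

*Upper bound.* Put $\ell_0=\exp(c_1\lambda^{2/3})$. Divide the square into blocks of side $\ell=L/\lceil L/\ell_0\rceil$, and let $\nu=\lambda\ell^2$. For large $\lambda_0$ we have $\nu\ge\lambda$ and $\log\nu\le3c_1\lambda^{2/3}$.

Fix an optimal primal solution $z$. In each block we open $n_a=\lfloor\nu z_a\rfloor$ bins of pattern $a$. This makes at most $b\nu$ bins, with $m_i=\sum_an_aa_i$ places for type $i$. Note that $\nu\mu_i-C\le m_i\le\nu\mu_i$.

For each $a$ with $z_a>0$, partition the block into $n_a$ rectangles of equal area and diameter at most $4\ell/\sqrt{n_a}$. To do so, distribute the rectangles as evenly as possible among $\lfloor\sqrt{n_a}\rfloor$ horizontal strips, with heights proportional to their numbers of rectangles. Assign one rectangle to each bin of pattern $a$. For large $\lambda_0$, all these diameters are at most $\rho/2$.

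Keep the first $m_i$ points of type $i$ in the block, adding uniform dummy points if there are too few. Surplus points get bins of their own; their expected number is $O(\sqrt\nu)$. The kept points of each type are independent and uniform. By Fact B, with probability at least $1-C/\nu$, each type can be transported to the uniform distribution on the block over a distance at most

$$C(\log\nu)^{3/4}/\sqrt\lambda\le C(3c_1)^{3/4}\le\rho/2,$$

provided $c_1$ is small. If this fails, give every kept point its own bin, at expected cost $O(1)$.

Otherwise, spread a unit mass for each place uniformly over the rectangle of its bin. The masses for type $i$ add up to $m_i$ times the uniform distribution on the block. The transport therefore gives a fractional perfect matching of points to places, in which each point is within $\rho/2$ of the corresponding rectangle. An integral perfect matching exists on the same edges. The points of each bin then lie in a disk of radius $\rho$.

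Each block thus uses at most $b\nu+C\sqrt\nu$ bins on average. Hence

$$\Delta\le C\lceil L/\ell_0\rceil^2\ell\sqrt\lambda\le C\sqrt n+CL^2\sqrt\lambda/\ell_0\le C\sqrt n+L^2e^{-c\lambda^{2/3}}.\qquad∎$$

**THEOREM 5.**

*Lower bound.* As in [7], we consider weights near a dividing hyperplane. Call a point with weight $p$ *heavy* if $\sum_jp_j>s/2$. No two heavy points share a bin, and their expected number is $n/2$.

Let $\delta=\lambda^{-1/s}/8$. Call a point an *orphan* if $p_1>\frac13$, if $s/2-\delta<\sum_jp_j<s/2$, and if it fits with no heavy point within distance $D$. A bin containing an orphan has no heavy point and at most two orphans. Thus $M$ is at least the number of heavy points plus half the number of orphans.

The conditions on $p$ hold with probability at least $c\delta$. Given such a $p$, a heavy weight $p'$ fits with it only if $\mathbf 1-p-p'$ is nonnegative with coordinate sum less than $\delta$. These $p'$ have volume at most $\delta^s\le1/\lambda$. The point is therefore an orphan with conditional probability at least $(1-\pi D^2/n)^n\ge e^{-2\pi D^2}$. The expected number of orphans is at least $cn\delta\ge c'L^2\lambda^{1-1/s}$.

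*Upper bound.* Call a point *large* if $p_1>\frac12$, and *small* otherwise. The *gap* of a large point is $\mathbf 1-p$. Small weights and gaps are both uniform on $(0,\frac12)\times(0,1)^{s-1}$. We open one bin for each large point, match small points to these bins, and give each unmatched small point a bin of its own.

Let $K=\lceil\lambda^{1/s}\rceil$. Divide the range of the last $s-1$ coordinates into $K^{s-1}$ cubes of side $1/K$. A *class* consists of the small points in one cube, together with the large points whose gaps lie in the cube obtained by adding $1/K$ to each of these coordinates. For $s=1$ there is a single class. The small points for which the shifted cube does not exist have expected number at most $(s-1)n/K\le CL^2\lambda^{1-1/s}$. We leave them unmatched.

Within a class only the first coordinate matters. The expected size of the class is $n/K^{s-1}\le L^2\lambda^{1/s}\le L^4$. First ignore the locations and take a maximum matching of small points to gaps that can hold them. The number of small points missed is the maximum of a simple random walk with one step for each member of the class. Its expectation is $O(L^2)$.

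Now number the matched pairs by decreasing first coordinate of the small point. Then small point $i$ fits with large point $j$ whenever $j\le i$. Conditional on the weights, Lemma 2 applies with $h=\rho$. By Jensen's inequality, it leaves at most $C(L^2+L\log(2+L^2))\le C'L^2$ further small points unmatched on average. There are at most $K^{s-1}\le C\lambda^{1-1/s}$ classes, and the bound follows. ∎
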